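# Production Function Identification without Invertibility: Unobserved Demand Shocks in Place of Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy variable approach assumes that productivity can be inferred from a firm's choices. Doraszelski and Li (2025a) reject this invertibility assumption in data and remove the resulting bias to first order. We show that the failure of invertibility identifies the gross output production function exactly, provided the productivity innovation and the measurement error satisfy independence restrictions. The production function, the law of motion, and the shock distributions are nonparametric. With a scalar demand shock, three periods of data on output and inputs suffice, and the rank condition is that the data violate the restriction used to test invertibility. The only exception arises from a demand factor that is exactly as persistent as productivity. It disappears if the law of motion is nonlinear and demand is independent of productivity.

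## 1 Introduction

Estimates of productivity and markups start from an estimate of the production function. The standard procedure is due to Olley and Pakes (1996), Levinsohn and Petrin (2003), and Ackerberg, Caves and Frazer (2015) (henceforth OP/LP/ACF). It assumes invertibility: productivity is a function of the firm's observed choices.

There is a difficulty whether or not this assumption is true. If productivity is a function of the inputs, then Gandhi, Navarro and Rivers (2020) (henceforth GNR) show that data on output and inputs do not identify the gross output production function. If firms face different demands, then invertibility fails and the procedure is biased.

Doraszelski and Li (2025a) (henceforth DL) develop tests for invertibility and reject it in Spanish and US data. They modify the procedure so that its moment condition is valid for a linear law of motion and correct to first order for a general one. They also note that the result of GNR does not cover their setting. This leaves open whether the data determine the production function once invertibility fails.

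We give conditions under which they do, and make three contributions. First, we show that the failure of invertibility is a rank condition. If the data violate the conditional independence restriction behind the tests of DL, then the production function, the law of motion, and the joint distribution of productivity and inputs are globally and nonparametrically identified, with one exception. The result uses no prices, external instruments, or first-order conditions, and it allows correlated innovations to demand and productivity. The exception is a demand factor that has exactly the persistence of productivity. Even such a factor is harmless if the law of motion is nonlinear and the innovations are independent.

Our second contribution replaces step 1 of the OP/LP/ACF procedure. We show that the distribution of planned output can be separated from measurement error before the production function is known.

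Our third contribution replaces step 2. Every law of motion in our class is linear after a monotone change in the units of productivity. The production function is therefore a contour of an eigenfunction of the transition operator of planned output and inputs. We show that diminishing returns to the variable inputs single out this eigenfunction.

These results require stronger assumptions than those of DL. We replace mean independence by independence, impose stationarity, and restrict how the unobservables evolve and affect inputs. The Monte Carlo design of DL satisfies all our assumptions.

Section 2 states the model. Section 3 states the main theorem and gives examples. Section 4 recovers the distribution of planned output, and Section 5 recovers the production function. Section 6 concludes.

## 2 Setup and assumptions

We drop the firm subscript and work in logs. Output and productivity satisfy
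$$
q_t=f(k_t,v_t)+\omega_t+\varepsilon_t,\qquad \omega_{t+1}=g(\omega_t)+\xi_{t+1}. \tag{1}
$$
The predetermined inputs $k_t$ and the variable inputs $v_t$ may be vectors. Planned output is $q_t^*=q_t-\varepsilon_t$. As DL recommend, the vector of observables $x_t=(k_{t+1},k_t,v_t,\ldots)$ includes the lead of capital. It need not include anything but inputs.

The *data* are the joint distribution of $(q_t,x_t)_{t=1}^T$, where $T\ge3$. A *structure* consists of $f$, $g$, and a joint distribution of all variables. We write
$$
H_t=(\omega_\tau,x_\tau)_{\tau=1}^{t},\qquad Z_t=(H_{t-1},x_t).
$$
Conditioning on $H_t$ is the same as conditioning on $(q_\tau^*,x_\tau)_{\tau=1}^t$. Equalities between random variables hold almost surely, and "positive density" means positive almost everywhere.

**Assumption 1 (technology and shocks).**

(i) $f$ is continuously differentiable. The elasticities $\partial f/\partial v$ are nonnegative, and their sum is bounded by a constant less than one.

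(ii) $g$ is continuously differentiable with $0<g'\le\gamma<1$. The innovation $\xi_{t+1}$ is independent of $H_t$, has a positive density on $\mathbb R$, and is sub-Gaussian. The distributions of $\xi_t$ and $\omega_t$ do not depend on $t$ and have mean zero.

(iii) The $\varepsilon_t$ are i.i.d. with mean zero and independent of the paths of productivity, the observables $x_t$, and any other state variables.

All distributions are unknown. The zero mean of $\omega_t$ fixes the constant in $f$. Productivity is sub-Gaussian because $|\omega_t|$ is stochastically dominated by $\sum_{j\ge0}\gamma^j(|g(0)|+|\xi_j|)$.

**Input choices.** Variable inputs are $v_t=V(s_t,\omega_t,\delta_t)$ for an unknown function $V$. The exogenous state $\delta_t$ may contain the level and elasticity of demand, input prices, conduct, and rivals' productivities. The predetermined state $s_t$ contains $k_t$ and may contain unobserved variables that respond to past productivity, such as rivals' capital. Both take values in Polish spaces. Let $I_t$ be generated by $(s_{\tau+1},\omega_\tau,\delta_\tau,x_\tau)_{\tau\le t}$.

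**Assumption 2 (environment).** The process $(s_t,\omega_t,\delta_t,x_t)_{t\in\mathbb Z}$ is stationary.

(i) $\xi_{t+1}\perp I_t$ and $(\xi_{t+1},\delta_{t+1})\perp I_t\mid\delta_t$. Given $(\delta_t,\delta_{t+1})$, the innovation $\xi_{t+1}$ has a positive density.

(ii) $\delta_t$ has a time-invariant component $\alpha$, possibly trivial. Given $\alpha$, for some $n$, the joint distribution of $(\omega_t,\delta_t)$ and $(\omega_{t+n},\delta_{t+n})$ has a positive, square-integrable density with respect to the product of its two marginals.

(iii) A random variable that is both a function of $(s_t,\omega_t,\delta_t)$ and a function of $(s_{t+1},\omega_t,\delta_t)$ is a function of $(\omega_t,\delta_t)$.

Part (i) permits correlated innovations, and part (ii) is a mixing condition. Part (iii) is measurable separability (Florens, Mouchart and Rolin 1990). It holds if $s_{t+1}$ is a function of $(\omega_t,\delta_t)$. It also holds if transitory investment shocks give $s_{t+1}$ a positive density conditional on $(s_t,\omega_t,\delta_t)$.

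**Assumption 3 (response to productivity).** Let $Q(s,\omega,\delta)=f(k,V(s,\omega,\delta))+\omega$. There is a constant $C$ such that, for almost every $(s,\delta)$, $V$ is continuously differentiable in $\omega$ and, for each variable input $j$,
$$
1/C\le Q_\omega\le C,\qquad -C\le V_{j,\omega}\le Q_\omega .
$$

A more productive firm thus produces more and uses weakly less of each variable input per unit of output. Its input demand need not be monotone.

**Assumption 4 (information).** At $t=T-1$, at least one of the following holds:

(a) $(\omega_{t+1},v_{t+1})\perp I_t\mid(\omega_t,x_t)$.

(b) If $Y$ is an integrable function of $(\omega_t,x_t,\omega_{t+1},v_{t+1})$ and $E[Y|Z_t]=0$, then $E[Y|I_t]=0$.

Part (a) holds with $T=3$ if $s_t=k_t$ and $\delta_t$ is a scalar in which some input is strictly monotone. It also holds if $s_t=k_t$ and the $(\xi_t,\delta_t)$ are i.i.d., whatever the dimension of $\delta_t$. Part (b) is a completeness condition in the sense of Newey and Powell (2003) and covers richer hidden states.

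For $Y$ as in (b), either part gives
$$
E[Y|H_{T-1}]=0\quad\Longrightarrow\quad E[Y|I_{T-1}]=0. \tag{2}
$$
Under (a), $E[Y|I_{T-1}]$ is a function of $H_{T-1}$. Under (b), $Z_{T-1}$ is a function of $H_{T-1}$.

**Invertibility.** Invertibility means that $\omega_t$ is a function of $x_t$. The restriction in Proposition 2 of DL, extended to all available lags, is
$$
q_t\perp(q_\tau,x_\tau)_{\tau=1}^{t-1}\mid x_t,\qquad t=T-1. \tag{3}
$$

**Proposition 1.** *Under Assumption 1, invertibility implies (3). If Assumptions 2 and 4(b) also hold, then (3) implies invertibility.*

The proof is in Appendix A.

## 3 Failure of invertibility and identification of production function

We begin with a measure of persistence for a nonlinear law of motion.

**Lemma 1.** *Under Assumption 1, there are $\lambda\in(0,1)$ and a continuously differentiable function $\phi$ with $\phi'>0$, $|\phi(\omega)|+\phi'(\omega)\le Ce^{|\omega|}$, and $E[\phi(\omega_t)]=0$ such that*
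$$
E[\phi(g(\omega)+\xi_{t+1})]=\lambda\phi(\omega)\quad\text{for all }\omega. \tag{4}
$$

The proof is in Appendix B. If $g(\omega)=\rho\omega$, we take $\phi(\omega)=\omega$ and $\lambda=\rho$. Theorem 2 below implies that $\lambda$ is unique.

**Definition.** There is *resonance* if some nonzero, square-integrable $b_t=b(\delta_t)$ satisfies $E[b_{t+1}|I_t]=\lambda b_t$ and is also a function of $(\omega_t,k_t,v_t,\alpha)$.

Resonance requires a demand factor that has exactly the persistence of productivity and can be read off the firm's productivity, inputs, and type. We need any one of three conditions:

- **(N1)** There is no resonance.
- **(N2)** $g$ is nonlinear and $\xi_{t+1}\perp(\delta_t,\delta_{t+1})$.
- **(N3)** $g(\omega)=\rho\omega$, and no nonzero integrable $\Delta_t=\Delta(k_t,v_t)$ satisfies $E[\Delta_{t+1}|I_t]=\rho\Delta_t$.

Condition (N2) matters in oligopoly, where a rival's productivity may follow the same law of motion as the firm's own.

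**Theorem 1.** *Let the true structure satisfy Assumptions 1–4 and one of (N1)–(N3). Suppose that either*

*(i) the data violate restriction (3), or*

*(ii) Assumption 4(b) holds and $\omega_t$ is not a function of $(k_t,v_t)$.*

*Then every structure that satisfies Assumptions 1–4 and generates the same data has the same $f$ on the support of $(k_t,v_t)$, the same $g$, the same distributions of $\xi_t$ and $\varepsilon_t$, and the same distribution of $(\omega_t,x_t)_{t=1}^T$.*

*If $g$ is nonlinear, then the conclusion holds for every structure that satisfies Assumption 1 alone and generates the same data.*

We prove the theorem in Sections 4 and 5. The idea is that a wrong production function leaves a residual that mixes productivity with demand. With diminishing returns, this residual still increases with productivity, which forces its persistence to be $\lambda$. Its demand component must then have persistence $\lambda$ as well.

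By the last sentence of the theorem, a researcher facing a nonlinear law of motion need not model input choices. Assumptions 2–4 must be true, but they need not be imposed.

Some failure of invertibility is necessary. The next proposition is the construction of GNR, adapted to our assumptions.

**Proposition 2.** *Let Assumptions 1–4 hold with elasticities $\partial f/\partial v$ bounded away from zero. Suppose $\omega_t=h(k_t,v_t)$, where $h$ is continuously differentiable and $\partial h/\partial v$ is bounded. For all $\kappa$ near zero, the structure with production function $f+\kappa h$ and productivity $(1-\kappa)\omega_t$ satisfies Assumptions 1–4 and generates the same data.*

Appendix B contains the proof and the calculations for the following examples.

**Example 1 (persistent demand shock).** Let $x_t=(k_{t+1},k_t,v_t)$ and $s_t=k_t$, with scalar inputs. The firm equates marginal revenue and marginal cost:
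$$
mr(q_t^*,\delta_t)+q_t^*-v_t+\ln f_v(k_t,v_t)=0, \tag{5}
$$
where $mr$ is the log of marginal revenue relative to the input price. Suppose that Assumption 1 holds and that:

- $f$ and $mr$ are smooth, with $f_v>0$, $f_{vv}\le0$, $-C\le mr_q\le0$, and $mr_\delta>0$;
- $\delta_t$ is a Gaussian AR(1) process with coefficient $\rho_\delta\in(0,1)$, whose innovation is jointly normal and imperfectly correlated with $\xi_t$;
- capital is stationary, and $k_{t+1}$ depends on $(k_t,\omega_t,\delta_t)$ and an independent i.i.d. shock that gives it a positive conditional density.

Then three periods identify $f$ whenever $\lambda\notin\{\rho_\delta,\rho_\delta^2,\ldots\}$. If the innovations are uncorrelated and $g$ is nonlinear, they identify $f$ for every $\rho_\delta$. ∎

**Example 2 (Monte Carlo design of DL).** Firms differ permanently in the level and elasticity of demand and in two input prices. The technology is CES, and the law of motion is linear or nonlinear. Four periods of output and inputs identify $f$ nonparametrically, without any price data. ∎

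**Example 3 (resonance).** Let $f$ be Cobb–Douglas with $0<f_v<1$, and let the markup $\mu>1$ be constant. After normalizing $\delta_t$, equation (5) becomes
$$
h_t:=\mu v_t-f(k_t,v_t)=\omega_t+\mu\delta_t .
$$
Let $\omega_t$ and $\delta_t$ be independent, mean-zero Gaussian AR(1) processes with the same coefficient, and let $k_{t+1}$ be proportional to $h_t$.

The process $\omega_t-E[\omega_t|h_t]$ is serially correlated and independent of all inputs, so (3) fails. Yet $\omega_t-\kappa h_t$ is also a Gaussian AR(1) process, and $f+\kappa h$ is observationally equivalent to $f$ for small $\kappa$. Conditions (N1)–(N3) therefore cannot all be dropped. This is the equal-persistence case of Ackerberg, Frazer, Kim, Luo and Su (2023). ∎

**Estimation.** Let $\mathcal K$ be a set of quadruples, each consisting of $f$, $g$, and distributions of $\xi_t$ and $\varepsilon_t$ that are compatible with Assumption 1. Suppose $\mathcal K$ contains the true quadruple and is compact under locally uniform convergence of the functions and weak convergence of the distributions.

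Given $N$ i.i.d. firms, consider all structures that satisfy Assumption 1 and have their quadruple in $\mathcal K$. Choose one whose implied data minimize, up to $1/N$, the Prokhorov distance to the empirical distribution. Call its production function $\hat f_N$.

**Corollary 1.** *Under the conditions of Theorem 1 with nonlinear $g$, almost surely $\hat f_N\to f$ uniformly on compact subsets of the support of $(k_t,v_t)$.*

The proof is in Appendix B.

**Summary.** Under Assumptions 1–3, 4(b), and (N1) or (N2), and up to the regularity conditions of Proposition 2, the production function is identified if and only if productivity is not a function of the inputs. If $x_t$ includes output and input prices, then the markup of De Loecker and Warzynski (2012) is a known function of $(\omega_t,x_t)$ given $f$. Theorem 1 then identifies the joint distribution of markups and productivity.

**Related literature.** The dynamic panel approach (Blundell and Bond 2000) avoids invertibility with a linear law of motion. In linear models, Ackerberg et al. (2023) show that its moment condition has a spurious root at which productivity and an input demand shock trade places. They remove this root with a sign restriction. Assumptions 1(i) and 3 play that role here, against all nonparametric alternatives at once.

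Hu, Huang and Sasaki (2020), Brand (2020), and Utamaru (2026) build on Hu and Schennach (2008), as does the analysis of hidden Markov states in Hu and Shum (2012). This route uses conditionally independent measurements of a latent variable and injective integral operators. We allow a common, persistent demand shock to enter all input choices, and under Assumption 4(a) we assume no injectivity.

Doraszelski and Li (2025b) identify $\partial f/\partial v$ from a conditionally exogenous instrument that is complete for $v_t$, and observe that latent demand shocks make such completeness possible. They allow $\delta_t$ to enter $g$, which we do not. We require no such instrument and identify all of $f$ along with $g$. Chow, Kasahara and Sugita (2026) work with revenue data under monopolistic competition and use a supply-side instrument when demand shocks are persistent.

Two of our tools have precedents. The comparison of zeros of entire functions in Proposition 3 follows Gassiat, Le Corff and Lehéricy (2020) and Hälvä et al. (2021). They exclude a Gaussian ambiguity by assumption, whereas we exclude it through restriction (3). Positive eigenfunctions are used for identification by Hansen and Scheinkman (2009) and Christensen (2015). Sprekeler, Zito and Wiskott (2014) use eigenfunctions to separate invertible mixtures of independent sources.

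## 4 Recovery of planned output

Consider two structures that satisfy Assumption 1 and generate the same data. We mark the second with tildes. In the first structure, define
$$
W_t=q_t^*-\tilde f(k_t,v_t).
$$

We use a consequence of Hadamard's factorization theorem: if a quotient of entire functions of order at most two has no zeros or poles, then it is the exponential of a polynomial of degree at most two.

**Proposition 3.** *There is a number $c$, which changes sign if the structures are interchanged, with the following properties. If $c\ge0$, then*
$$
(\tilde\omega_t,x_t)_{t=1}^T\overset{d}{=}(W_t+\eta_t,x_t)_{t=1}^T, \tag{6}
$$
*where the $\eta_t$ are i.i.d. $N(0,c)$ and independent of the first structure. If $c=0$, then $\tilde\varepsilon_t\overset{d}{=}\varepsilon_t$. If $c>0$, then $\tilde g$ is linear.*

*Proof.* Let $\chi$, $\tilde\chi$, $\chi_\xi$, and $\tilde\chi_\xi$ be the characteristic functions of $\varepsilon_t$, $\tilde\varepsilon_t$, $\xi_t$, and $\tilde\xi_t$. Let $\psi$ range over the bounded complex functions of $(x_1,q_2,x_2)$ that vanish unless $(k_1,v_1)$ lies in some compact set. The function $F_\psi(z)=E[e^{izq_1^*}\psi]$ and its counterpart $\tilde F_\psi$ are entire of order at most two. Because the data agree,
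$$
\chi(z)F_\psi(z)=\tilde\chi(z)\tilde F_\psi(z),\qquad z\in\mathbb R. \tag{7}
$$

The functions $F_\psi$ have no common zero. To see this, fix $z_0\in\mathbb C$ and a compact set $K$ of positive probability. For real $u$, take
$$
\psi=1_K(k_1,v_1)\,e^{-iz_0f(k_1,v_1)}\,e^{iu(q_2-f(k_2,v_2))}.
$$
Then
$$
F_\psi(z_0)=\chi(u)\chi_\xi(u)\,E\big[1_K\,e^{iz_0\omega_1}e^{iug(\omega_1)}\big].
$$
The last factor is entire in $u$. Since $g$ is injective, it is the Fourier transform of a nonzero complex measure. The product is therefore nonzero for some small $u$. The same argument applies to the $\tilde F_\psi$.

By (7) and analytic continuation, there is a meromorphic function $r$, equal to $\chi/\tilde\chi$ near zero on the real line, such that $\tilde F_\psi=rF_\psi$ for all $\psi$. A pole of $r$ would be a common zero of the $F_\psi$, and a zero of $r$ would be a common zero of the $\tilde F_\psi$. Hence $r$ is the exponential of a polynomial of degree at most two. We have $r(0)=1$, $r'(0)=0$, and $r(-z)=\overline{r(z)}$ for small real $z$. Thus $r(z)=e^{-cz^2/2}$ with $c$ real.

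If $c=0$, then (7) gives $\chi=\tilde\chi$ outside a discrete set, and hence everywhere.

Next let $\psi$ be a bounded, compactly supported function of $(x_1,\ldots,x_T)$. For $z\in\mathbb R^T$ near zero, equality of the data gives
$$
\tilde E\big[e^{i\sum_tz_t\tilde q_t^*}\psi\big]=e^{-c|z|^2/2}E\big[e^{i\sum_tz_tq_t^*}\psi\big].
$$
Both sides are entire, so this holds for all $z$. It proves (6) when $c\ge0$.

Finally, let $c>0$, and let $p_c$ be the $N(0,c)$ density. For real $u$, the function
$$
G_u(w)=E\big[e^{iu(W_2+\eta_2)}p_c(w-W_1)\big]
$$
is entire in $w$ of order at most two, and $G_0>0$ on $\mathbb R$. By (6), $G_u$ is the density of the complex measure $\tilde E[e^{iu\tilde\omega_2};\tilde\omega_1\in dw]$. Therefore
$$
G_u(w)=\tilde\chi_\xi(u)e^{iu\tilde g(w)}G_0(w),\qquad w\in\mathbb R.
$$
For small $u\ne0$, it follows that $e^{iu\tilde g}$ extends to a quotient $h_u$ of entire functions of order at most two. Since $h_u=(h_{u/n})^n$ for every $n$, it has no zeros or poles. So $\tilde g$ is a polynomial of degree at most two. Being increasing on $\mathbb R$, it is affine, and the zero means make it linear. ∎

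Two structures can thus disagree about planned output only by a Gaussian component. The next proposition shows that such a disagreement implies restriction (3).

**Proposition 4.** *Suppose the first structure also satisfies Assumptions 2 and 4, and $c>0$. Then (3) holds, and invertibility fails in both structures.*

*Proof.* Write $\tilde g(\omega)=\tilde\rho\omega$, set $t=T-1$, and let $R=W_{t+1}-\tilde\rho W_t$. By (6), $W_t$ and $R$ are sub-Gaussian with mean zero, and $R+\eta_{t+1}-\tilde\rho\eta_t$ is independent of $(W_\tau+\eta_\tau,x_\tau)_{\tau=1}^t$. Cancel the characteristic functions of the $\eta_\tau$ with $\tau\ne t$ to obtain
$$
R-\tilde\rho\eta_t\ \perp\ (W_t+\eta_t,Z_t). \tag{8}
$$

Suppose Assumption 4(b) holds. By (8), $E[R|Z_t]=0$, so $E[R|I_t]=0$ and $\operatorname{Cov}(R,W_t)=0$. Then $\operatorname{Cov}(R-\tilde\rho\eta_t,W_t+\eta_t)=-\tilde\rho c\ne0$, which contradicts (8). So Assumption 4(a) holds.

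Let $M(u)=E[e^{uR}]$. For real $u,z$ and bounded $\psi$, factor $E[e^{u(R-\tilde\rho\eta_t)}e^{iz(W_t+\eta_t)}\psi(Z_t)]$ using (8), and integrate out $\eta_t$ on both sides. This gives
$$
E\big[e^{uR}e^{izW_t}\psi(Z_t)\big]=M(u)\,E\big[e^{iz(W_t+c\tilde\rho u)}\psi(Z_t)\big].
$$
By uniqueness of Fourier transforms, for every nonnegative measurable $\psi$,
$$
E\Big[\frac{e^{uR}}{M(u)}\psi(W_t,Z_t)\Big]=E\big[\psi(W_t+c\tilde\rho u,Z_t)\big].
$$
Integrate over $u\in\mathbb R$ and put $J=c\tilde\rho\int e^{uR}/M(u)\,du\in(0,\infty]$. Then
$$
E[J\psi(W_t,Z_t)]=E\int\psi(w,Z_t)\,dw. \tag{9}
$$

By Assumption 4(a), $E[J|I_t]=j(W_t,x_t)$ for a function $j$ with values in $(0,\infty]$. Taking $\psi$ to be a positive integrable function of $w$ shows that $j(W_t,x_t)<\infty$. Replacing $\psi$ by $\psi/j$ in (9) now shows that $W_t$ has the conditional density $1/j(w,x_t)$ given $Z_t$.

This density depends only on $x_t$. Hence $\omega_t\perp Z_t\mid x_t$, which implies (3) by Assumption 1(iii). Both $\omega_t$ and $\tilde\omega_t$ have densities given $x_t$, so neither is a function of $x_t$. ∎

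## 5 Recovery of production function

Call a continuously differentiable function $\Psi(q,k,v)$ *admissible* if:

- $\Psi_q>0$;
- the vector $-\Psi_v/\Psi_q$ is nonnegative, with sum bounded by a constant less than one;
- $\Psi$ and $\Psi_q$ are square integrable when evaluated at $(q_t^*,k_t,v_t)$.

The contours of an admissible function are production functions with diminishing returns to the variable inputs. Write $\Psi_t=\Psi(q_t^*,k_t,v_t)$, and consider the eigenvalue problem
$$
E[\Psi_{t+1}|H_t]=\tilde\lambda\Psi_t,\qquad t=T-1. \tag{10}
$$
This problem is linear in $\Psi$ and involves only the distribution of planned output and observables. By Lemma 1, $\phi(q-f(k,v))$ is an admissible solution with $\tilde\lambda=\lambda$.

**Theorem 2.** *Let Assumptions 1–4 hold. If an admissible $\Psi$ solves (10) with $\tilde\lambda\ne0$, then $\tilde\lambda=\lambda$ and*
$$
\Psi_t=a(\alpha)\phi(\omega_t)+b_t, \tag{11}
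$$
*where $a(\alpha)>0$ and $b_t=b(\delta_t)$ is square integrable with $E[b_{t+1}|I_t]=\lambda b_t$. Without resonance, $b_t=0$.*

Without resonance, every such solution has the sign of $q_t^*-f(k_t,v_t)-\phi^{-1}(0)$. Its zero contour traces out the production function up to a constant.

The proof uses Jentzsch's theorem. An integral operator on $L^2$ of a probability space whose kernel is square integrable and almost everywhere positive has exactly one nonnegative eigenfunction up to scale (Schaefer 1974, Theorem V.6.6, applied to the operator and its adjoint).

*Proof.* By (2) and stationarity, $E[\Psi_{t+1}|I_t]=\tilde\lambda\Psi_t$ for all $t$. Define
$$
B(s,\omega,\delta)=\Psi\big(Q(s,\omega,\delta),k,V(s,\omega,\delta)\big),\qquad \theta=-\Psi_v/\Psi_q .
$$
Then $B_\omega=\Psi_q(Q_\omega-\theta^\top V_\omega)$. By Assumption 3, the second factor lies between $(1-\sum_j\theta_j)/C$ and $2C$. Hence, for some constant $C_1$,
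$$
1/C_1\le B_\omega/\Psi_q\le C_1. \tag{12}
$$

*Step 1: the predetermined state drops out.* By Assumption 2(i), $E[\Psi_{t+1}|I_t]$ is a function of $(s_{t+1},\omega_t,\delta_t)$. It equals $\tilde\lambda B(s_t,\omega_t,\delta_t)$. Assumption 2(iii) therefore gives $\Psi_t=\bar B(\omega_t,\delta_t)$ for some function $\bar B$.

By Assumption 2(i), $\omega_t$ has a positive density given $(s_t,\delta_t)$. So $B(s,\cdot,\delta)=\bar B(\cdot,\delta)$ Lebesgue almost everywhere, for almost every $(s,\delta)$. Take the continuous version of $\bar B(\cdot,\delta)$, so that the equality holds for all $\omega$. By (12), $D=\partial\bar B/\partial\omega$ is positive and $D(\omega_t,\delta_t)$ is square integrable.

*Step 2: the derivative is a positive eigenfunction.* For almost every $\delta$ and Lebesgue almost every $\omega$,
$$
\tilde\lambda\bar B(\omega,\delta)=E\big[\bar B(g(\omega)+\xi_{t+1},\delta_{t+1})\,\big|\,\delta_t=\delta\big].
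$$
Define the operator
$$
(\mathcal Au)(\omega,\delta)=g'(\omega)\,E\big[u(g(\omega)+\xi_{t+1},\delta_{t+1})\,\big|\,\delta_t=\delta\big].
$$
Subtract the preceding equation at two points $\omega_0<\omega_1$ and apply Tonelli's theorem. This yields
$$
\tilde\lambda\int_{\omega_0}^{\omega_1}D(\omega,\delta)\,d\omega=\int_{\omega_0}^{\omega_1}(\mathcal AD)(\omega,\delta)\,d\omega .
$$
Hence $\mathcal AD=\tilde\lambda D$ almost everywhere. The same argument applied to (4) gives $\mathcal A\phi'=\lambda\phi'$.

*Step 3: uniqueness.* Condition on $\alpha$, and let $\mathcal A$ act on $L^2$ of the distribution of $(\omega_t,\delta_t)$. By the Markov property,
$$
(\mathcal A^nu)(\omega_t,\delta_t)=E\Big[\prod_{l=0}^{n-1}g'(\omega_{t+l})\,u(\omega_{t+n},\delta_{t+n})\,\Big|\,\omega_t,\delta_t\Big].
$$
The kernel of $\mathcal A^n$ is the density in Assumption 2(ii) times the conditional mean of the product given both endpoints. That mean lies in $(0,1)$, so the kernel is positive and square integrable.

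Both $D$ and $\phi'$ are positive eigenfunctions of $\mathcal A^n$. Jentzsch's theorem gives $D=a(\alpha)\phi'$, and hence $\tilde\lambda=\lambda$. Integrating in $\omega$ gives (11).

Because $g$ is a contraction, $\omega_t$ is a function of $(\xi_\tau)_{\tau\le t}$ and is independent of $\alpha$. Square integrability of $D$ therefore implies that of $a(\alpha)$ and of $b_t$. The terms $\Psi_t$ and $a(\alpha)\phi(\omega_t)$ both satisfy the eigenvalue equation given $I_t$, so $b_t$ does too. Finally, (11) makes $b_t$ a function of $(\omega_t,k_t,v_t,\alpha)$. It is therefore zero without resonance. ∎

We need one more observation.

**Lemma 2.** *Let $\psi$ be continuously differentiable with $\psi'>0$, and let $\xi$ have a positive density on $\mathbb R$. If the distributions of $\psi(m+\xi)$, for $m$ in an open interval, are translates of one another, then $\psi$ is affine.*

*Proof.* Comparing quantiles shows that $\psi(m+z)-\psi(m')$, with $m'$ replaced by $m'+z$, is the same for all $z\in\mathbb R$. Thus $\psi'(m+z)=\psi'(m'+z)$ for all $z$ and all $m,m'$ in the interval, so $\psi'$ is constant. ∎

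*Proof of Theorem 1.* Take the true structure as the first and a competing structure as the second.

*Step 1: $c=0$.* If $c\ne0$, apply Proposition 4, interchanging the structures if necessary. Then (3) holds and invertibility fails in the true structure. This contradicts hypothesis (i). By Proposition 1, it also contradicts hypothesis (ii).

If $g$ is nonlinear, Proposition 3 rules out $c<0$, so no interchange is needed. The rest of the proof uses only Assumption 1 for the competing structure. This accounts for the last sentence of the theorem.

*Step 2: the competing structure supplies an eigenfunction.* By (6), $\tilde\xi_{t+1}:=W_{t+1}-\tilde g(W_t)$ has the competing innovation distribution and is independent of $H_t$ at $t=T-1$. Applying (2) to centered bounded functions of $\tilde\xi_{t+1}$ shows that it is independent of $I_t$. By stationarity, this holds for all $t$.

Apply Lemma 1 to the competing structure to obtain $\tilde\phi$. Then $\tilde\phi(q-\tilde f(k,v))$ is an admissible solution of (10) with a positive eigenvalue. Theorem 2 gives
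$$
W_t=\Omega(\omega_t,\delta_t),\qquad \Omega(\omega,\delta)=\tilde\phi^{-1}\big(a(\alpha)\phi(\omega)+b(\delta)\big). \tag{13}
$$
By Step 1 of its proof and (12), for almost every $\delta$ the function $\Omega(\cdot,\delta)$ is defined on all of $\mathbb R$ and has derivative at least $1/C_1$.

Since $\tilde\xi_{t+1}\perp I_t$, conditional on $\delta_t=\delta$ we have
$$
\Omega(g(\omega)+\xi_{t+1},\delta_{t+1})\overset{d}{=}\tilde g(\Omega(\omega,\delta))+\tilde\xi_{t+1}. \tag{14}
$$
For almost every $\delta$, this holds for almost every $\omega$, and by continuity for all $\omega$.

*Step 3: cases (N1) and (N2).* We have $b_t=0$, by Theorem 2 under (N1) and by Lemma 3 in Appendix C under (N2). So $\Omega$ depends on $\delta$ only through $\alpha$. By (14) and Lemma 2, it is affine in $\omega$, with slope $\beta=(\operatorname{Var}\tilde\xi_t/\operatorname{Var}\xi_t)^{1/2}$.

Like $\omega_t$, the variable $W_t$ is a function of its own current and past innovations and is thus independent of $\alpha$. Both have mean zero, so the intercept vanishes and $W_t=\beta\omega_t$. Therefore
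$$
\tilde f(k_t,v_t)-f(k_t,v_t)=\omega_t-W_t=(1-\beta)\omega_t .
$$
If $\beta\ne1$, then $\omega_t$ is a function of $(k_t,v_t)$, and (3) holds by Proposition 1. This contradicts both (i) and (ii). Hence $W_t=\omega_t$.

*Step 4: case (N3).* Here $\phi(\omega)=\omega$. Fix $\delta$ and apply $\tilde\phi$ to (14). With $m=\tilde g(\Omega(\omega,\delta))$, conditional on $\delta_t=\delta$,
$$
\tilde\phi(m+\tilde\xi_{t+1})\overset{d}{=}a(\alpha)\rho\omega+a(\alpha)\xi_{t+1}+b_{t+1}.
$$
As $\omega$ varies, $m$ covers an open interval and the right-hand side is only translated. By Lemma 2, $\tilde\phi$ is affine. Since $\tilde\lambda=\rho$, it follows that $E[W_{t+1}|I_t]=\rho W_t$. Then $\Delta_t=\omega_t-W_t$ is a function of $(k_t,v_t)$ with $E[\Delta_{t+1}|I_t]=\rho\Delta_t$. Condition (N3) gives $W_t=\omega_t$.

*Step 5: conclusion.* In every case $\tilde f=f$ almost surely, and by continuity on the support of the inputs. By (6), the distributions of $(\omega_t,x_t)_{t=1}^T$ agree. They determine $g$ and the distribution of $\xi_t$. The distributions of $\varepsilon_t$ agree by Proposition 3. ∎

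## 6 Concluding remarks

The unobserved demand shocks that bias the OP/LP/ACF procedure also supply the variation that is missing in the nonidentification result of GNR. They need not be observed, because their dynamics distinguish them from productivity. Under our assumptions, a violation of the restriction used to test invertibility establishes that this variation is present.

We have not shown that mean independence suffices, and we do not allow serially correlated measurement error or demand shocks in the law of motion. Corollary 1 establishes consistency only. Convergence rates and a practical estimator based on (10) remain open.

## Appendix

### A Setup and assumptions

**Omitted proofs.**

*Proof of Proposition 1.* Under invertibility, $q_t$ is a function of $x_t$ plus the independent disturbance $\varepsilon_t$, so (3) holds.

Conversely, let $t=T-1$ and $\zeta_t=\omega_t-E[\omega_t|x_t]$. Restriction (3) implies, for bounded $\psi$ and real $u_\tau$,
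$$
0=E\Big[\zeta_t\,\psi(x_1,\ldots,x_t)\,e^{i\sum_{\tau<t}u_\tau(\omega_\tau+\varepsilon_\tau)}\Big]
=\prod_{\tau<t}E\big[e^{iu_\tau\varepsilon_\tau}\big]\cdot E\Big[\zeta_t\,\psi\,e^{i\sum_{\tau<t}u_\tau\omega_\tau}\Big].
$$
The last factor is entire in $u$ and vanishes for real $u$ near zero. It is therefore identically zero, so $E[\zeta_t|Z_t]=0$. Assumption 4(b) gives $\zeta_t=E[\zeta_t|I_t]=0$. ∎

### B Failure of invertibility and identification of production function

**Omitted proofs.**

*Proof of Lemma 1.* Consider the Banach lattice of continuous functions $u$ with $e^{-|\omega|}u(\omega)\to0$ as $|\omega|\to\infty$, normed by $\sup_\omega e^{-|\omega|}|u(\omega)|$. Define the positive operator
$$
(\mathcal A_0u)(\omega)=g'(\omega)E[u(g(\omega)+\xi_t)].
$$
On the unit ball, $|\mathcal A_0u(\omega)|\le Ce^{\gamma|\omega|}$. The image of the unit ball is equicontinuous on compact sets, because translation of the density of $\xi_t$ is continuous in $L^1(e^{|y|}dy)$. By the Arzelà–Ascoli theorem, $\mathcal A_0$ is compact.

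If $u_0\ge0$ is nonzero with compact support, then $\mathcal A_0u_0$ is continuous and strictly positive. So $\mathcal A_0u_0\ge r_0u_0$ for some $r_0>0$, and the spectral radius $\lambda$ is positive.

The Krein–Rutman theorem states that a compact positive operator on a Banach lattice with positive spectral radius has a nonnegative eigenvector for that radius. Let $u$ be such an eigenvector. Then $u=\mathcal A_0u/\lambda>0$.

Let $\phi$ be the antiderivative of $u$ with $E[\phi(\omega_t)]=0$. It satisfies the growth bound. By Tonelli's theorem, the two sides of (4) differ by a constant, which is zero by stationarity. Finally, $\lambda<1$ because
$$
\lambda^2\operatorname{Var}\phi(\omega_t)=\operatorname{Var}E[\phi(\omega_{t+1})|\omega_t]<\operatorname{Var}\phi(\omega_{t+1}). \qquad ∎
$$

*Proof of Proposition 2.* Output is unchanged, and Assumption 1(i) holds for small $\kappa$. The new law of motion is $(1-\kappa)g(\cdot/(1-\kappa))$, with innovation $(1-\kappa)\xi_t$.

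For almost every $(s,\delta)$, we have $h(k,V(s,\omega,\delta))=\omega$ for all $\omega$, by continuity and the positive conditional density of $\omega_t$. The new functions $V$ and $Q$ are therefore the old ones with $\omega$ rescaled. The remaining assumptions are invariant to this rescaling. ∎

*Proof of Corollary 1.* Almost surely, the empirical distribution converges weakly to the data, and hence so do the fitted distributions. Any subsequence has a further subsequence along which the fitted quadruples converge. Along it, the fitted distributions of $(\omega_t,x_t,\varepsilon_t)_{t=1}^T$ are tight, since $\omega_t=q_t-\hat f_N(k_t,v_t)-\varepsilon_t$. Pass to a weak limit.

Equations (1), independence, and equality of marginals are preserved under weak convergence together with locally uniform convergence of $f$ and $g$. The limit is thus a structure that satisfies Assumption 1 and generates the data. By Theorem 1, its production function equals $f$ on the support. ∎

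**Assumption 2(ii) in Examples 1 and 2.** Given $\alpha$, the time-varying part $X_t$ of $(\omega_t,\delta_t)$ satisfies $X_{t+1}=G(X_t)+N(0,\Sigma)$. Here $\Sigma$ is nonsingular and $G$ has Lipschitz constant $\gamma_0<1$. Let $p_n(y,\cdot)$ be the $n$-step transition density and $\pi$ the stationary density. Both are positive.

The functional $(p,p')\mapsto\int p^2/p'$ is jointly convex. For normal densities with covariance $\Sigma$ and means $m,m'$, it equals $\exp((m-m')^\top\Sigma^{-1}(m-m'))$. Running two copies of the process with common shocks for $n-1$ periods therefore gives
$$
\int\frac{p_n(y,\cdot)^2}{p_n(y',\cdot)}\le\exp\big(C\gamma_0^{2n}|y-y'|^2\big).
$$
Since $\pi=\int p_n(y',\cdot)\pi(y')\,dy'$, convexity bounds the squared norm in Assumption 2(ii) by the mean of the right-hand side under $\pi\otimes\pi$. This mean is finite for large $n$ because $\pi$ is sub-Gaussian.

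**Remaining assumptions in Example 1.** Assumptions 2(i) and 2(iii) hold by construction. Differentiating (5) gives
$$
V_\omega=rQ_\omega,\qquad Q_\omega=\frac1{1-rf_v},\qquad r=\frac{1+mr_q}{1-f_{vv}/f_v}\in[-C,1],
$$
so Assumption 3 holds. Also $V_\delta>0$. Thus $\delta_t$ is a function of $(\omega_t,k_t,v_t)$, and Assumption 4(a) holds. Moreover, $(\omega_t,v_t)$ has a joint density given $k_t$, so $\omega_t$ is not a function of the inputs.

To verify Assumption 4(b) with $T=3$, suppose $E[Y|Z_2]=0$. The variable $\bar Y=E[Y|I_2]$ is a function of $(k_2,\omega_2,\delta_2,k_3)$. For bounded $\psi$, the function $E[\bar Y\psi(k_3)|k_2,\omega_2,\delta_2]$ has mean zero given $(k_2,\omega_1,\delta_1)$.

Given $(k_2,\omega_1,\delta_1)$, the pair $(\omega_2,\delta_2)$ is normal with mean $(g(\omega_1),\rho_\delta\delta_1)$. Given $k_2$, this mean has a positive density on an open set. Completeness of the normal location family makes the function zero for every $\psi$. Hence $\bar Y=0$.

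Finally, the eigenvalues of a Gaussian AR(1) transition operator on $L^2$ are $1,\rho_\delta,\rho_\delta^2,\ldots$. So (N1) holds unless $\lambda$ is among them.

**Remaining assumptions in Example 2.** The design of DL has $0<f_v<\nu=0.95$, $f_{vv}\le0$, $0<g'\le\rho_\omega<1$, and Gaussian shocks. Here $\delta_t=\alpha$. With $\mu>1$ the firm's markup and $\alpha_1,\alpha_2$ functions of $\alpha$, the inputs satisfy
$$
q_t^*/\mu+\alpha_1=v_t-\ln f_v(k_t,v_t),\qquad k_{t+1}=\alpha_2+\frac{\omega_t}{\mu-\nu}.
$$
Assumption 3 follows as in Example 1. Assumption 2(i) is immediate, and the second equation gives Assumption 2(iii).

Since $q_1^*\ne q_2^*$, the history $H_2$ determines $(\mu,\alpha_1,\alpha_2)$, and $k_4$ then determines $\omega_3$. Hence $E[Y|I_3]$ is a function of $Z_3$, and Assumption 4(b) holds with $T=4$. Condition (N1) holds because a time-invariant $b_t$ with $b_t=\lambda b_t$ is zero. As DL point out, $\omega_t$ is not a function of the inputs.

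### C Recovery of production function

**Omitted proofs.**

**Lemma 3.** *Under (N2), the function $b$ in (13) is zero.*

*Proof.* Suppose not. Condition on a value of $\alpha$ for which $b_t$ is not almost surely zero, and absorb $a(\alpha)$ into $\phi$. Stationarity and $\lambda<1$ give $E[b_t|\alpha]=0$, so $b_t$ is not constant.

Since $\Omega(\cdot,\delta)$ maps onto $\mathbb R$, we have $\phi(\mathbb R)+b(\delta)=\tilde\phi(\mathbb R)$ for almost every $\delta$. An interval that is invariant under a nonzero translation is the whole line, so $\phi(\mathbb R)=\mathbb R$. Equation (4) then implies $g(\mathbb R)=\mathbb R$.

Let $L(y)$ be the distribution of $\phi(g(\phi^{-1}(y))+\xi_t)-\lambda y$, and define $\tilde L(y)$ likewise for the competing structure. Let $\Lambda(\delta)$ be the distribution of $b_{t+1}-\lambda b_t$ given $\delta_t=\delta$. By (14) and the independence in (N2),
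$$
L(y)*\Lambda(\delta)=\tilde L(y+b(\delta))
$$
for all $y$ and all $\delta$ in a set $\mathcal D$ of probability one. The distributions $L(y)$ and $\tilde L(y)$ have mean zero and all moments, and hence so does $\Lambda(\delta)$. For $\delta,\delta'\in\mathcal D$ and $d=b(\delta)-b(\delta')$, it follows that
$$
L(y)*\Lambda(\delta)=L(y+d)*\Lambda(\delta')\quad\text{for all }y. \tag{15}
$$

Let $D_j$ be the $j$th cumulant of $\Lambda(\delta)$ minus that of $\Lambda(\delta')$. By (15), for every integer $n$, the $j$th cumulant of $L(y+nd)$ exceeds that of $L(y)$ by $nD_j$. Variances are nonnegative, so $D_2=0$.

Suppose $j\ge3$ is the first index with $D_j\ne0$, and let $M_l(n)$ be the $l$th moment of $L(y+nd)$. Then $M_2(n)$ is constant and $M_j(n)=nD_j+O(1)$. Also $M_{2j-2}(n)=O(|n|)$, because a product of cumulants of total order $2j-2$ has at most one factor of order $j$ or more. For large $n$, this contradicts the Cauchy–Schwarz inequality $M_j^2\le M_2M_{2j-2}$. Hence $L(y+d)$ and $L(y)$ have the same moments.

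Since $d$ can be chosen nonzero, the variance of $L(y)$ is periodic in $y$. It is also continuous, and hence bounded. For every $m\in\mathbb R=g(\mathbb R)$,
$$
\operatorname{Var}\phi(m+\xi_t)\ge P(\xi_t\le0)\,P(\xi_t\ge1)\,\big(\phi(m+1)-\phi(m)\big)^2 .
$$
So $\phi$ grows at most linearly, and each $L(y)$ is sub-Gaussian. Its moments determine it, and its characteristic function has isolated zeros. Thus $L(y+d)=L(y)$, and (15) gives $\Lambda(\delta)=\Lambda(\delta')$.

The periods of the weakly continuous map $y\mapsto L(y)$ form a closed subgroup of $\mathbb R$. It contains $S-S$, where $S$ is the support of $b_t$. Because $\Lambda$ does not depend on $\delta$, the variable $b_{t+1}-\lambda b_t$ is independent of $b_t$. Hence $\lambda S+u\subseteq S$ for every $u$ in the support of $\Lambda$, and so $\lambda(S-S)\subseteq S-S$.

The subgroup therefore contains arbitrarily small nonzero numbers and equals $\mathbb R$. Thus $L(y)$ does not depend on $y$, and $\phi$ is affine by Lemma 2. By (4), $g$ is then linear, contrary to (N2). ∎
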